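# A Two-Thirds Threshold for Cross-Validated Model Averaging under Squared Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Wan, Fang and Jiang (2025) proved that cross-validated averaging of $K$ sparse regression models is asymptotically optimal when the approximation error $\xi_n$ of the best average dominates the estimation error $T_n$ of the candidates. We study how far this condition can be relaxed for squared loss, sub-Gaussian data, well-conditioned designs and nonrandom candidate sets. It suffices that $\xi_n\gg(\log K/n)^{2/3}+T_n^2$, and no choice of weights can lower the first term in general. For small fixed $\alpha$ and $n\le K\le\exp(n^{\alpha/4})$, we construct Gaussian designs with condition number arbitrarily near one and candidates with at most $n^\alpha$ covariates, fitted by least squares or the Lasso. On these examples the minimax regret has order $\xi_n^{1/4}\sqrt{\log K/n}$ at every level $\xi_n\in[n^{-1+5\alpha},n^{-5\alpha}]$. In a variant that contains a correct model, cross-validation gives that model weight exactly zero with probability tending to one, and its excess risk has order $(\log K/n)^{2/3}$. With polynomially many covariates and models, the exponent $2/3$ occurs at any sparsity of larger order than $\log n$. At any sparsity of smaller order, the threshold is at most $n^{-1+o(1)}$.

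**Keywords:** asymptotic optimality, convex aggregation, cross-validation, minimax lower bound, model averaging.

## 1 Introduction

The usual justification of frequentist model averaging is asymptotic optimality: the estimated weights predict as well as the best weights, up to a factor $1+o_p(1)$ (Hansen, 2007; Hansen and Racine, 2012; Ando and Li, 2014; Zhang and Liu, 2023). Such theorems require the candidates to be sufficiently misspecified, and this requirement decides where they apply.

Wan, Fang and Jiang (2025), hereafter WFJ, allow both the dimension $p$ and the number of models $K$ to exceed $n$. Let $\xi_n$ be the smallest excess risk of an average of the pseudo-true predictors. When these are $s$-sparse, Theorem 3 of WFJ gives asymptotic optimality for any candidate family under the condition
$$\xi_n\gg T_n=\sqrt{s\log(pK)/n}.$$
If a correct model is present, their Theorems 4 and 5 show that the correct models receive almost all the weight and that the excess risk is $O_p(s\log p/n)$. These two theorems concern a nested sequence supplemented by disjoint groups, and they impose separation conditions on the pseudo-true values. Since a risk scales like a squared error, one might expect $T_n^2$ to be the right scale in both scenarios, for every family, at least when the covariates are nearly uncorrelated.

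Existing aggregation theory does not decide this. For $K\ge n$ arbitrary bounded predictors, the minimax regret is $\sqrt{\log K/n}$ (Tsybakov, 2003; Lecué, 2013). Peng (2026) obtains the same rate for affine estimators in fixed design. For least squares projections, Peng (2025) gives an oracle inequality with leading constant $1+o(1)$ and remainder $\min(K^2/n,\sqrt{K/n})$. The remainder is nearly $1/n$ for nested models (Peng, Li and Yang, 2025). Yu, Li and Zhang (2026) give finite-sample upper bounds for averaging Lasso fits, and Cui and Yang (2026) study the oracle gains of non-nested families. Least squares over a convex hull is also known to be suboptimal for competing with the best single predictor (Lecué and Mendelson, 2009; Dai, Rigollet and Zhang, 2012). Those counterexamples choose the predictors freely. The pseudo-true predictors of WFJ are far more constrained, being projections of one regression function onto sparse coordinate subspaces of one well-conditioned design.

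In this paper we show that, for squared loss, the general threshold lies strictly between the two scales above. The upper bound is elementary, and most of the work is in the matching construction. Our contributions are as follows.

1. For sub-Gaussian data and well-conditioned designs, cross-validation is asymptotically optimal once $\xi_n\gg(\log K/n)^{2/3}+T_n^2$ (Theorem 1).
2. For suitable nearly orthogonal Gaussian designs, in the ranges stated in the abstract, every weight estimator has worst-case regret at least of order $\xi_n^{1/4}\sqrt{\log K/n}$ (Theorem 2). A penalized criterion attains this rate. In particular, the term $(\log K/n)^{2/3}$ is necessary, including its logarithm.
3. In a similar example with a correct model, selection by cross-validation finds that model. Averaging by cross-validation discards it and is polynomially worse (Theorem 3).
4. For polynomial $p$ and $K$, the exponent changes at sparsity of order $\log n$. For diagonal designs, and for the nested-plus-disjoint families of WFJ, the condition $\xi_n\gg s\log(pK)/n$ does suffice, with no separation condition (Theorems 4 and 5).

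Section 2 sets up the problem, Section 3 states the results, Section 4 describes the construction, and Section 5 concludes. Proofs are in the Appendix.

NOTATION. We write $[N]=\{1,\dots,N\}$, $\langle u,v\rangle_\Sigma=u^\top\Sigma v$ and $\|v\|_\Sigma^2=\langle v,v\rangle_\Sigma$. The symbol $\|\cdot\|_2$ denotes the Euclidean or operator norm, and $\Pi_{\mathcal V}$ is the Euclidean projection onto a subspace $\mathcal V$. The vector $v_A$ equals $v$ on $A$ and zero elsewhere. The probability simplex is $\mathcal W^K$, with vertices $e^{(k)}$. We write $x_n\gg y_n$ if $x_n/y_n\to\infty$. Positive constants $c,C$ do not depend on $n$ and may vary between occurrences.

## 2 Model Averaging under Squared Loss

Let $(Y_i,X_i)$, $i\in[n]$, be i.i.d. with $X_i\in\mathbb R^p$ and $\Sigma=\mathbb EX_1X_1^\top$. The loss is $\frac12(y-\mu)^2$, and the candidate models are nonrandom sets $\mathcal A_1,\dots,\mathcal A_K\subseteq[p]$. Let $\beta^*$ minimize the risk over $\mathbb R^p$. The pseudo-true value $\beta^*_{(k)}$ minimizes the risk over vectors supported on $\mathcal A_k$, so it is the $\Sigma$-orthogonal projection of $\beta^*$ onto those vectors.

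Split the sample into a fixed number $J\ge2$ of equal folds $\mathcal I_m$. Let $\hat\beta_{(k)}$ be the fit of model $k$ on all the data, and let $\hat\beta^{[-m]}_{(k)}$ be the fit computed without fold $m$. These vectors are the columns of $\hat B$ and $\hat B^{[-m]}$. The estimator of WFJ is $\hat B\hat w$, where $\hat w$ is any minimizer over $\mathcal W^K$ of
$$CV(w)=\frac12\sum_{m=1}^J\sum_{i\in\mathcal I_m}\big(Y_i-X_i^\top\hat B^{[-m]}w\big)^2 .$$

Define the biases $\Delta_k=\beta^*-\beta^*_{(k)}$, and put
$$\Delta(w)=\sum_kw_k\Delta_k,\qquad r(w)=\|\Delta(w)\|_\Sigma,\qquad a(w)=\sum_kw_k\|\Delta_k\|_\Sigma,\qquad F=\|\beta^*\|_\Sigma .$$
Let $w^*$ minimize $r$ over $\mathcal W^K$, and let $r_*=r(w^*)$. If $\xi_0\ge0$ is the excess of the risk of $\beta^*$ over the Bayes risk, then the excess prediction risk and the approximation error are
$$\mathcal E(w)=\tfrac12\|\hat Bw-\beta^*\|_\Sigma^2+\xi_0,\qquad \xi_n=\tfrac12r_*^2+\xi_0 .$$
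Write $\mathcal E_{\min}=\inf_{w\in\mathcal W^K}\mathcal E(w)$. The *regret* of a weight estimator $\bar w$ is $\mathcal E(\bar w)-\mathcal E_{\min}$. The estimator is *asymptotically optimal* if $\mathcal E(\bar w)/\mathcal E_{\min}\to1$ in probability. Model $k$ is *correct* if $\xi_0=0$ and $\Delta_k=0$.

## 3 Theoretical Results

Put $\delta_n=\sqrt{\log(2K)/n}$. The upper bounds use two assumptions.

**Assumption 1.** The sub-Gaussian norms of $X_1$ and $Y_1$ are bounded, and $\lambda_{\min}(\Sigma)$ is bounded away from zero.

**Assumption 2.** For a deterministic sequence $T_n$ with $\delta_n\le T_n\to0$,
$$\hat T:=\max_{k,m}\Big(\|\hat\beta_{(k)}-\beta^*_{(k)}\|_\Sigma\vee\|\hat\beta^{[-m]}_{(k)}-\beta^*_{(k)}\|_\Sigma\Big)=O_p(T_n).$$

These correspond to Assumptions 2 and 3 of WFJ. Their Proposition 1 yields $T_n=\sqrt{s\log(2pK)/n}$ for suitably tuned Lasso fits of $s$-sparse pseudo-true values. Under Assumption 1, both $F$ and the condition number $\kappa$ of $\Sigma$ are bounded.

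The noise in $CV(w)$ is controlled by $\delta_na(w)$, while the signal is $r(w)^2$. The issue is therefore how much the biases can cancel, that is, how small $r(w)$ can be relative to $a(w)$.

**Proposition 1.** *Let $\Sigma$ be positive definite and $w\in\mathcal W^K$.*

1. *For every candidate family,*
$$a(w)^2\le\sum_kw_k\|\Delta_k\|_\Sigma^2=\langle\beta^*,\Delta(w)\rangle_\Sigma\le F\,r(w).\tag{1}$$
2. *If every $\beta^*_{(k)}$ has at most $s\ge1$ nonzero entries, then $a(w)\le\sqrt\kappa\,(1+4\kappa)^{s/2}\,r(w)$.*
3. *Suppose in addition that $\Sigma$ is diagonal, or that any two of the $\mathcal A_k$ are nested or disjoint. Then $a(w)\le C\sqrt s\,r(w)$, where $C$ depends only on $\kappa$.*

The identity in (1) is the familiar fact that all orthogonal projections of $\beta^*$ lie on the sphere with diameter $[0,\beta^*]$.

### 3.1 Misspecified Candidate Models

#### 3.1.1 Upper Bound

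Besides $\hat w$, we consider a penalized rule. Let
$$V(w)=\frac2n\Big\{\sum_kw_kCV(e^{(k)})-CV(w)\Big\},$$
and let $\tilde w$ be the weight component of a minimizer of
$$\frac2nCV(w)+\nu V(w)+\frac{\lambda^2}{\nu},\qquad w\in\mathcal W^K,\ \nu\in(0,1].$$
For fixed $\nu$ this is a cross-validated form of the convex $Q$-aggregation criterion of Dai, Rigollet and Zhang (2012). Optimizing over $\nu$ follows the variance-dependent aggregation bounds of Audibert (2004).

**Theorem 1.** *Under Assumptions 1 and 2,*
$$\mathcal E(\hat w)-\mathcal E_{\min}=O_p\big(\delta_n\xi_n^{1/4}+\delta_n^{4/3}+T_n\xi_n^{1/2}+T_n^2\big).\tag{2}$$
*In particular, $\hat w$ is asymptotically optimal if $\xi_n\gg\delta_n^{4/3}+T_n^2$. If $K\to\infty$ and $\lambda=C_1\delta_n$ for a sufficiently large constant $C_1$, then*
$$\mathcal E(\tilde w)-\mathcal E_{\min}=O_p\big(\delta_n\xi_n^{1/4}+T_n\xi_n^{1/2}+T_n^2\big).\tag{3}$$

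Both bounds also hold when $\xi_n=0$. For comparison, Theorem 3 of WFJ gives regret $O_p(T_n)$.

#### 3.1.2 Lower Bound

Fix $\theta\in(0,1/20]$. We call a law *$\theta$-Gaussian* if
$$X_1\sim N(0,\Sigma),\quad Y_1\mid X_1\sim N(X_1^\top\beta^*,1),\quad \|\Sigma-I\|_2\le10\theta,\quad\|\beta^*\|_2\le2 .$$
Such laws satisfy Assumption 1. We call the fits *regular* if, along every sequence of the laws considered, Assumption 2 holds with
$$T_n^2=\max_k|\mathcal A_k|\,\log(2pK)/n.$$

In our examples, least squares fits are regular, and so are Lasso fits with tuning parameters $O(\sqrt{\log(2pK)/n})$. Indeed, all submodel Gram matrices have eigenvalues above $1/4$ with probability tending to one. All scores at the pseudo-true values are $O_p(\sqrt{\log(2pK)/n})$ in maximum norm. The KKT equations then give the required rate.

**Theorem 2.** *Fix $\alpha\in(0,1/20)$ and $\theta\in(0,1/20]$, and let*
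$$n\le K\le\exp(n^{\alpha/4}),\qquad n^{-1+5\alpha}\le\xi\le n^{-5\alpha}.$$
*For large $n$ there are $K$ candidate models of size at most $n^\alpha$, and a finite class $\mathcal P_n$ of $\theta$-Gaussian laws with a common $\Sigma$ and $p\le n$, such that $c\xi\le\xi_n\le C\xi$ on $\mathcal P_n$ and the following holds. For regular fits and every estimator $\bar w$ with values in $\mathcal W^K$,*
$$\liminf_{n\to\infty}\ \max_{P\in\mathcal P_n}P\Big(\frac{\mathcal E(\bar w)}{\mathcal E_{\min}}\ge1+c\,\frac{\delta_n}{\xi^{3/4}}\Big)\ge\frac12 .$$
*The constants depend only on $\alpha$ and $\theta$.*

In this range $\mathcal E_{\min}=\xi_n\{1+o_p(1)\}$ and $T_n\xi^{1/2}+T_n^2=o(\delta_n\xi^{1/4})$. Hence the minimax regret has order $\delta_n\xi^{1/4}$. The rule $\tilde w$ attains it throughout the range, and $\hat w$ attains it for $\xi\ge\delta_n^{4/3}$. Taking $\xi=M\delta_n^{4/3}$ shows that, however large the constant $M$, no weight estimator is asymptotically optimal on the whole class.

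### 3.2 A Correct Model Is Included

When a correct model is present, (2) gives $\mathcal E(\hat w)=O_p(\delta_n^{4/3}+T_n^2)$ and (3) gives $\mathcal E(\tilde w)=O_p(T_n^2)$. The next theorem shows that this difference is real.

**Theorem 3.** *Let $\alpha,\theta,K$ be as in Theorem 2. For large $n$ there are a $\theta$-Gaussian law with $p\le n$ and $K$ models of size at most $n^\alpha$, exactly one of them correct, such that the following hold for regular fits.*

1. *With probability tending to one, $CV(e^{(k)})$ is minimized by the correct model. The excess risk of that model is $O_p(n^{-1+2\alpha})$.*
2. *With probability tending to one, every minimizer $\hat w$ of $CV$ over $\mathcal W^K$ gives the correct model weight zero and satisfies $\mathcal E(\hat w)\ge c(\log K/n)^{2/3}$.*

This does not contradict Theorems 4 and 5 of WFJ. It shows that their conclusions fail for general candidate families, even when every wrong model is easily distinguished from the correct one.

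### 3.3 The Role of Sparsity

**Theorem 4.** *Under Assumptions 1 and 2, suppose that every $\beta^*_{(k)}$ has at most $s\ge1$ nonzero entries. Then*
$$\mathcal E(\hat w)-\mathcal E_{\min}=O_p\big(\bar T_n\xi_n^{1/2}+\bar T_n^2\big),\qquad \bar T_n=T_n+(1+4\kappa)^{s/2}\delta_n .$$
*If $\Sigma$ is diagonal, or any two candidate sets are nested or disjoint, the same bound holds with $\bar T_n=T_n+\sqrt s\,\delta_n$.*

For the families proposed by WFJ, fitted at their rate, the condition $\xi_n\gg s\log(2pK)/n$ therefore suffices. With a correct model, the excess risk is $O_p(s\log(2pK)/n)$ without any singular value condition.

Now consider arbitrary families, with $p$ and $K$ polynomial in $n$ and $T_n=n^{-1/2+o(1)}$. If $s=o(\log n)$, then $\bar T_n^2=n^{-1+o(1)}$. Just above this sparsity, the exponent changes.

**Theorem 5.** *Fix $\theta\in(0,1/20]$ and let $s_n/\log n\to\infty$. For large $n$, each of the following can be realized with $\theta$-Gaussian laws, $p,K\le n$, models of size at most $s_n$, and any regular fits.*

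1. *On a finite class $\mathcal P_n$ we have $\xi_n=n^{-2/3+o(1)}$, and $\liminf_n\max_{P\in\mathcal P_n}P\{\mathcal E(\bar w)\ge M\mathcal E_{\min}\}\ge1/2$ for every weight estimator $\bar w$ and every constant $M$.*
2. *A correct model is included, and $\mathcal E(\hat w)\ge n^{-2/3-o(1)}$ with probability tending to one.*

The restriction $p\le n$ in the examples is inessential, since independent irrelevant covariates can be appended.

## 4 Construction of the Candidate Models

To attain (1), we need biases of size $\rho$ that point in many directions and yet average to size $\rho^2$. We build these from two pieces. A *tree* of covariate blocks sends the bias of an omitted signal into many orthogonal directions, leaving one common component. A *ladder* of blocks with increasing coefficients cancels that component, shrinking it at each rung.

The parameters are $\theta$, a power of two $d\ge4$, a power of two $\ell\le d/2$, integers $L,t\ge1$, and an integer $1\le N\le(d/2)^t$. Put
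$$\rho=\Big(\frac{\theta}{2\sqrt d}\Big)^L,\quad b_l=\rho\Big(\frac{2\sqrt d}{\theta}\Big)^l,\quad \eta=\frac{4-\theta^2}{\theta\sqrt d},\quad D=N\ell,\quad h=\frac{\rho(\theta/2)^t}{20N\sqrt\ell}.$$

**Blocks.** A block consists of $d$ coordinates, labelled $(j,\sigma)\in[d/2]\times\{\pm1\}$. For a block $\iota$ and $x\in\{\pm1\}^{d/2}$, define the following objects, all supported on that block:

- $\mu_\iota$ has all entries equal to $d^{-1/2}$;
- $u_\iota(x)$ has entry $\sigma x_jd^{-1/2}$ at $(j,\sigma)$;
- $O_\iota(x)$ is the half of the block on which $u_\iota(x)$ is positive;
- $q_\iota(x)=\{\mu_\iota+u_\iota(x)\}/\sqrt2$ is the normalized indicator of $O_\iota(x)$.

The restrictions of $\mu_\iota$ and $u_\iota(x)$ to $O_\iota(x)$ both equal $q_\iota(x)/\sqrt2$. Let $H_1,\dots,H_{d/2}$ be the rows of a Hadamard matrix. Then $\mu_\iota$ and the vectors $u_\iota(H_j)$ are orthonormal.

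**Design.** The ladder has blocks $0,1,\dots,L$, with coordinate vectors $e_{l,j,\sigma}$. For the tree, choose $N$ distinct words in $[d/2]^t$, called leaves, and introduce one new block for each distinct nonempty prefix of these words. The empty word denotes block $0$. Define
$$E=\sum_{l=1}^L\sum_{j=1}^{d/2}(e_{l,j,+}-e_{l,j,-})\,u_{l-1}(H_j)^\top+\sum_{vj}\mu_{vj}\,u_v(H_j)^\top ,$$
where the last sum runs over the nonempty prefixes, each written as a word $v$ followed by a letter $j$. Set
$$\Omega=I+\theta(E+E^\top),\qquad\Sigma=\Omega^{-1},\qquad\beta^0=\sum_{l=0}^Lb_l\mu_l .$$
Since $b_L=1$, we have $\|\beta^0\|_2\le\sqrt2$.

Split $[d/2]$ into $\ell$ equal parts, and let $\mathcal X$ be the set of $2^\ell$ sign vectors that are constant on each part. For each leaf $v$, restrict $\sqrt\ell\,u_v(\mathbf 1)$ to each of the parts. This gives orthonormal vectors $\varphi_1,\dots,\varphi_D$. Let
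$$\mathcal M=\operatorname{span}(\mu_0,\dots,\mu_L),\quad \mathcal U=\operatorname{span}(\varphi_1,\dots,\varphi_D),\quad \mathcal C=\Big\{\sum_iy_i\varphi_i:\max_i|y_i|\le h\Big\}.$$

**Models.** Each model is specified through a set $O_k$ of omitted coordinates.

- A *ladder model* of level $l\in[L]$ is indexed by $(j,\sigma)$. It omits coordinate $(j,\sigma)$ of block $l$ together with $O_{l-1}(\sigma H_j)$.
- A *tree model*, assigned level $0$, is indexed by a leaf $v=(j_1,\dots,j_t)$, signs $\pi_1,\dots,\pi_t$, and $x\in\mathcal X$. Let $v_i$ be the prefix of length $i$, and put $\pi_0=1$. The model omits $O_{v_i}(\pi_i\pi_{i+1}H_{j_{i+1}})$ for $0\le i<t$, together with $O_v(\pi_tx)$.

Let $\beta^0_{(k)}$ be the $\Sigma$-projection of $\beta^0$ onto the vectors that vanish on $O_k$, and let $\mathcal A_k$ be its support. Then $\beta^0_{(k)}$ is the pseudo-true value of $\mathcal A_k$ when $\beta^*=\beta^0$. Write $\Delta^0_k=\beta^0-\beta^0_{(k)}$ and $\Delta^0(w)=\sum_kw_k\Delta_k^0$. There are $Ld+N2^{t+\ell}$ models and at most $(L+1+tN)d$ covariates.

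**Proposition 2.** *Suppose $\eta^L\le1/16$. There is a vector $g\in\mathcal M$, with norm $r_0$, such that the following hold.*

1. *$\|\Sigma-I\|_2\le10\theta$, and $\Sigma$ is the identity on $\mathcal M\oplus\mathcal U$. Each $\mathcal A_k$ has at most $(L+t+1)d$ elements and meets at most one leaf block.*
2. *$\|\Delta_k^0\|_\Sigma^2$ lies in $[\rho^2/2,\rho^2]$ at level $0$, and in $[b_{l-1}^2,\,5b_{l-1}^2/\theta^2]$ at level $l\ge1$.*
3. *$\rho^2/3\le r_0\le\rho\eta^L\le(8/\theta^2)^L\rho^2$.*
4. *For every $y\in\mathcal C$, some $w$ in the simplex has $\Delta^0(w)=g+y$.*
5. *For every $w$ in the simplex and every $y\in\mathcal U$,*
$$\|\Delta^0(w)+y\|_\Sigma^2\ge r_0^2+\|\Pi_{\mathcal U}\Delta^0(w)+y\|_2^2 .$$

For bounded $L$, parts 2 to 4 show that (1) is attained up to a constant. For $d$ a large constant and $t=N=\ell=1$, they give a weight with $a(w)/r(w)\ge\eta^{-L}/\sqrt2$ at sparsity $O(L)$. The exponential growth in Proposition 1(2) is thus unavoidable, however close to one the fixed bound on $\kappa$ may be.

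## 5 Concluding Remark

Under squared loss, the condition $\xi_n\gg T_n$ of WFJ can be replaced by $\xi_n\gg(\log K/n)^{2/3}+T_n^2$. The first term is necessary for general candidate families and can be dropped for the families that WFJ use. The examples are worst-case constructions with very small constants, so they do not describe typical finite-sample behaviour. We have not shown that the terms involving $T_n$ are sharp, and we have not determined the exponent when $s$ is a constant multiple of $\log n$. Other losses, for which the identity in (1) is unavailable, are also not covered.

# Appendix

Appendices A and B prove the propositions and theorems. Appendix C contains the expansion of the cross-validation criterion used in Appendix B.

## A Proof of Propositions

### A.1 Proof of Proposition 1

*Part 1.* Orthogonality gives $\langle\beta^*,\Delta_k\rangle_\Sigma=\|\Delta_k\|_\Sigma^2$. Average over $k$ and apply the Jensen and Cauchy–Schwarz inequalities.

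For the other parts, write $\beta=\beta^*$ and let $\lambda_-,\lambda_+$ be the extreme eigenvalues of $\Sigma$. We may assume that $s\le p$ and that some $\Delta_k\ne0$. Relabel the coordinates so that $S=[s]$ holds the $s$ largest entries, with $|\beta_1|\le\dots\le|\beta_s|$. The projection property and sparsity give
$$\sqrt{\lambda_-}\,\big(\|\beta_{\mathcal A_k^c}\|_2\vee\|\beta_{S^c}\|_2\big)\le\|\Delta_k\|_\Sigma\le\sqrt{\lambda_+}\,\|\beta_{\mathcal A_k^c}\|_2.\tag{4}$$

*Part 2.* We construct a vector $y$ that makes a uniformly acute angle with all the biases, by compressing the gaps between the entries of $\beta$. Let $\omega_0=\sqrt{\lambda_-}/\min\{\|\Delta_k\|_\Sigma:\Delta_k\ne0\}$, $y_{S^c}=\omega_0\beta_{S^c}$ and $\nu_0=1$. By (4), $\|y_{S^c}\|_2\le\nu_0$. For $j\in[s]$, with the convention $1/0=\infty$, define
$$\omega_j=\min\Big\{\omega_{j-1},\frac{2\sqrt\kappa\,\nu_{j-1}}{|\beta_j|}\Big\},\qquad y_j=\omega_j\beta_j,\qquad\nu_j^2=\nu_{j-1}^2+y_j^2 .$$
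Then $\|y\|_2\le\nu_s\le(1+4\kappa)^{s/2}$. We claim that
$$\langle y,\Delta_k\rangle_\Sigma\ge\sqrt{\lambda_-}\,\|\Delta_k\|_\Sigma\quad\text{for every }k.\tag{5}$$

Let $j$ be the largest element of $S\setminus\mathcal A_k$, with $j=0$ if there is none. Since $\Delta_k$ is $\Sigma$-orthogonal to the vectors supported on $\mathcal A_k$,
$$\langle y,\Delta_k\rangle_\Sigma=\omega_j\|\Delta_k\|_\Sigma^2+\big\langle(y-\omega_j\beta)_{\mathcal A_k^c},\Delta_k\big\rangle_\Sigma .$$
If $\omega_j=\omega_0$, the last term vanishes and (5) follows from the choice of $\omega_0$.

Otherwise let $i\le j$ be the last index with $\omega_i<\omega_{i-1}$, so that $\omega_j=2\sqrt\kappa\,\nu_{i-1}/|\beta_i|$. The vector $(y-\omega_j\beta)_{\mathcal A_k^c}$ is supported on $S^c\cup[i-1]$ and is dominated entrywise by $|y|$. Its $\Sigma$-norm is therefore at most $\sqrt{\lambda_+}\,\nu_{i-1}$. On the other hand, (4) and $|\beta_j|\ge|\beta_i|$ give $\omega_j\|\Delta_k\|_\Sigma\ge2\sqrt{\lambda_+}\,\nu_{i-1}$. As $\nu_{i-1}\ge1$, this proves (5).

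Averaging (5) gives $\sqrt{\lambda_-}\,a(w)\le\|y\|_\Sigma\,r(w)$, which is the assertion.

*Part 3, diagonal designs.* Rescale so that $\Sigma=I$. Let $f_j$ be the total weight of the models whose pseudo-true value vanishes at $j$. Then $\Delta(w)_j=f_j\beta_j$ and $\sum_j(1-f_j)\le s$. The set $R=\{j:f_j\le1/2\}$ thus has at most $2s$ elements, and
$$a(w)\le\sum_{j\in R}f_j|\beta_j|+\|\beta_{R^c}\|_2\le(\sqrt{2s}+2)\,r(w).$$

*Part 3, nested or disjoint sets.* Call model $k$ near if $\|\Delta_k\|_\Sigma<F/(2\sqrt\kappa)$, and far otherwise. Split $a(w)=a_{\rm near}+a_{\rm far}$ accordingly. By (1), $a_{\rm far}\le2\sqrt\kappa\,r(w)$.

If $\mathcal A_k$ and $\mathcal A_{k'}$ are disjoint, (4) gives $F\le\sqrt\kappa(\|\Delta_k\|_\Sigma+\|\Delta_{k'}\|_\Sigma)$. The near models therefore form a chain, and on this chain
$$\langle\Delta_k,\Delta_{k'}\rangle_\Sigma=\|\Delta_k\|_\Sigma^2\wedge\|\Delta_{k'}\|_\Sigma^2\ge0.$$
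Group the near models by the value of $\mathcal A_k\cap S$. There are at most $s+1$ groups, and by (4) the norms within a group differ by a factor of at most $2\sqrt\kappa$. Discarding the inner products between groups and applying Cauchy–Schwarz gives
$$\frac{a_{\rm near}^2}{2\sqrt\kappa\,(s+1)}\le\Big\|\sum_{k\ \rm near}w_k\Delta_k\Big\|_\Sigma^2\le\{r(w)+a_{\rm far}\}^2 .\qquad\blacksquare$$

### A.2 Proof of Proposition 2

The two sums defining $E$ have norms $\sqrt2$ and $1$. Hence $\|\Omega-I\|_2\le5\theta$ and $\|\Sigma-I\|_2\le10\theta$. Both $E$ and $E^\top$ vanish on $\mathcal M\oplus\mathcal U$, so $\Omega$ and $\Sigma$ are the identity there and preserve the orthogonal complement.

The normal equations give $\Delta^0_k=\Omega z_k$, where $z_k$ is the unique vector supported on $O_k$ with
$$(\Omega z_k)_{O_k}=\beta^0_{O_k}.\tag{6}$$

*Ladder models.* Write $e=e_{l,j,\sigma}$ and $q=q_{l-1}(\sigma H_j)$. After restriction to $O_k$, we have
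$$\Omega e\mapsto e+\frac\theta{\sqrt2}q,\qquad\Omega q\mapsto q+\frac\theta{\sqrt2}e,\qquad\beta^0\mapsto b_{l-1}\Big(\frac2\theta e+\frac1{\sqrt2}q\Big).$$
The solution of (6) is therefore
$$z_k=\frac{b_{l-1}}{2-\theta^2}\Big(\frac{4-\theta^2}{\theta}\,e-\sqrt2\,q\Big).$$
Both $\Pi_{\mathcal M}z_k$ and the average of $z_k$ over $(j,\sigma)$ equal
$$g_l:=\frac{b_{l-1}}{2-\theta^2}(\eta\mu_l-\mu_{l-1}).$$

*Tree models.* For $0\le i\le t$, let $q_i$ be $\pi_i$ times the normalized indicator of the omitted half of block $v_i$. Explicitly,
$$q_i=\frac{\pi_i\mu_{v_i}+\pi_{i+1}u_{v_i}(H_{j_{i+1}})}{\sqrt2}\quad(i<t),\qquad q_t=\frac{\pi_t\mu_v+u_v(x)}{\sqrt2}.$$
With $q_{-1}=q_{t+1}=0$, the definition of $E$ gives $(Eq_i)_{O_k}=q_{i+1}/2$ and $(E^\top q_i)_{O_k}=q_{i-1}/2$. Also $\beta^0_{O_k}=\rho q_0/\sqrt2$.

Let $\mathsf T$ be the tridiagonal matrix of order $t+1$ with diagonal entries $1$ and adjacent entries $\theta/2$. Let $(\tau_0,\dots,\tau_t)$ be the first column of $\mathsf T^{-1}$. Then
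$$z_k=\frac\rho{\sqrt2}\sum_{i=0}^t\tau_iq_i .$$
The matrix $\mathsf T$ has unit diagonal and eigenvalues at least $1-\theta$. Thus $1\le\tau_0\le2$ and $0<\det\mathsf T\le1$, so that $|\tau_t|=(\theta/2)^t/\det\mathsf T\ge(\theta/2)^t$. Moreover,
$$\Pi_{\mathcal M}z_k=g_0:=\frac{\rho\tau_0}2\mu_0,\qquad 2^{-t}\sum_{\pi_1,\dots,\pi_t}z_k=g_0+\frac{\rho\tau_t}2u_v(x).\tag{7}$$

*Parts 1 and 2.* Outside the ladder, $\Omega z_k$ is supported on the path of a tree model, or on at most one block of depth one for a ladder model. This completes part 1. At level $l$ we have $\|\Delta_k^0\|_\Sigma^2=\beta^{0\top}z_k=\beta^{0\top}g_l$, and
$$\beta^{0\top}g_0=\frac{\tau_0\rho^2}2,\qquad\beta^{0\top}g_l=\frac{8-3\theta^2}{\theta^2(2-\theta^2)}\,b_{l-1}^2\quad(l\ge1).$$
This proves part 2.

*Parts 3 and 5.* Let $g=\sum_{l=0}^LW_lg_l$ be the point of smallest norm in the convex hull of $g_0,\dots,g_L$. For every $w$, the vector $\Pi_{\mathcal M}\Delta^0(w)$ belongs to this hull. Decomposing along $\mathcal M$, $\mathcal U$ and their orthogonal complement gives part 5.

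Since $\beta^{0\top}g\ge\rho^2/2$ and $\|\beta^0\|_2\le\sqrt2$, we have $r_0\ge\rho^2/3$. For the upper bound, use the telescoping identity
$$\frac2{\tau_0}\,g_0+\sum_{l=1}^L\frac{(2-\theta^2)\rho\,\eta^{l-1}}{b_{l-1}}\,g_l=\rho\,\eta^L\mu_L .$$
The coefficients are positive and sum to at least one, so $r_0\le\rho\eta^L$. Finally, $\eta^L\le(8/\theta^2)^L\rho$.

*Part 4.* We first show that $W_0\ge1/10$. The inequalities $\mu_l^\top g\ge-r_0$, together with $\eta b_{l-1}/b_l\le2/d\le1/2$, give
$$W_1\le2W_0+\frac{2r_0}{b_0},\qquad W_{l+1}\le\frac{W_l}2+\frac{2r_0}{b_l}\quad(1\le l<L).$$
Adding these yields $1-W_0\le2W_0+(1-W_0)/2+4r_0/\rho$. As $r_0/\rho\le1/16$, we obtain $W_0\ge1/10$.

Now spread the mass $W_l$ uniformly over level $l$, for each $l\ge1$. Spread $W_0$ uniformly over the leaves and the signs $\pi$, and let the distribution of $x$ depend on the leaf. The mean of the $\ell$ signs that define $x$ can be any point of $[-1,1]^\ell$. By (7), $\sum_kw_kz_k$ can therefore be any vector $g+\sum_iy_i\varphi_i$ with
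$$\max_i|y_i|\le\frac{W_0\rho|\tau_t|}{2N\sqrt\ell}.$$
The right side is at least $h$. Since $\Omega$ fixes such vectors, part 4 follows. $\blacksquare$

## B Proof of Theorems

Throughout, $Q,Z,\zeta,U$ and $\mathbb P_m$ are as in Lemma 1 of Appendix C.

### B.1 Proof of Theorem 1

For every $w$, $\big|\|\hat Bw-\beta^*\|_\Sigma-r(w)\big|\le\hat T$. Hence $\mathcal E_{\min}=\xi_n+O_p(T_n\xi_n^{1/2}+T_n^2)$, and
$$\mathcal E(w)-\mathcal E_{\min}\le\tfrac12\{r(w)^2-r_*^2\}+2r(w)\hat T+\hat T^2.\tag{8}$$
Let $\hat r=r(\hat w)\ge r_*$. Lemma 1 and $Q(\hat w)\le Q(w^*)$ give
$$\hat r^2-r_*^2\le2\zeta\{a(\hat w)+a(w^*)\}+2U(T_n\hat r+T_n^2).\tag{9}$$
By (1), the first term on the right is at most $4\zeta\sqrt{F\hat r}$. Thus $\hat r=O_p(r_*+\delta_n^{2/3}+T_n)$. Substitute this into (9) and (8). By Young's inequality, $\delta_nT_n^{1/2}$ and $T_n\delta_n^{2/3}$ are each at most $\delta_n^{4/3}+T_n^2$. Since $r_*^2\le2\xi_n$, we obtain (2) and the optimality statement.

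For (3), minimizing over $\nu$ leaves a penalty between $2\lambda\sqrt{V(w)}$ and $2\lambda\sqrt{V(w)}+\lambda^2$. Let $\tilde Q$ be $Q$ plus this penalty, and put
$$v(w)^2=\sum_kw_k\|\Delta_k-\Delta(w)\|_\Sigma^2=\frac12\sum_{k,k'}w_kw_{k'}\|\Delta_k-\Delta_{k'}\|_\Sigma^2 .$$
Then $a(w)\le r(w)+v(w)$, and $v(w)^2\le Fr(w)$ by (1). The same variance identity gives
$$V(w)=\frac1{2J}\sum_m\sum_{k,k'}w_kw_{k'}\,\mathbb P_m\big\{X^\top(\hat\beta^{[-m]}_{(k)}-\hat\beta^{[-m]}_{(k')})\big\}^2 .$$
With probability tending to one, $\zeta\le\min(1,\lambda)/2$. On that event, the definition of $\zeta$ and Minkowski's inequality give
$$\tfrac12\{v(w)-2\hat T\}\le\sqrt{V(w)}\le2\{v(w)+2\hat T\}.$$
The penalty thus absorbs the term $2\zeta v(w)$. Lemma 1 now yields, uniformly in $w$,
$$\tilde Q(w)\ge r(w)^2-O_p(1)\{T_nr(w)+T_n^2\},\qquad\tilde Q(w^*)\le r_*^2+O_p\big(\delta_nr_*^{1/2}+T_nr_*+T_n^2\big).$$
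Write $\tilde r=r(\tilde w)$. It follows that $\tilde r^2-r_*^2\le O_p(1)(\delta_nr_*^{1/2}+T_n\tilde r+T_n^2)$. Using $\tilde r\le r_*+(\tilde r^2-r_*^2)^{1/2}$, we obtain
$$\tilde r^2-r_*^2=O_p\big(\delta_nr_*^{1/2}+T_nr_*+T_n^2\big).$$
The same bound then holds for $T_n\tilde r$, and (8) gives (3). $\blacksquare$

### B.2 Proof of Theorem 2

*Parameters.* Write $\xi=n^{-2\omega}$, so that $5\alpha/2\le\omega\le1/2$. Choose:

- $L=\lceil3\omega/(2\alpha)\rceil$ and $t=\lceil2/\alpha\rceil$;
- $d$, the power of two in $[n^{\omega/L},2n^{\omega/L})$;
- $\ell$, the largest power of two not exceeding $\frac14\log_2K$;
- $N=\lceil\rho\sqrt{n/\ell}\,\rceil$.

Then $L$ and $t$ are bounded, and $n^{\alpha/3}\le d\le2n^{2\alpha/3}$. For large $n$ we have $\ell\le d/2$, $N\le\lceil\sqrt n\rceil\le(d/2)^t$ and $\eta^L\le1/16$, so Proposition 2 applies. Also $p\le n$, every model has size at most $n^\alpha$, and the number of models lies between $K^{1/8}$ and $K-1$. Repeat a model to obtain exactly $K$.

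With constants depending only on $\alpha$ and $\theta$,
$$\rho\asymp\xi^{1/4},\quad r_0\asymp\xi^{1/2},\quad Dh^2=\frac{\rho^2(\theta/2)^{2t}}{400N}\asymp\delta_n\xi^{1/4},\quad h\le\frac1{400\sqrt n},\quad T_n\le n^{\alpha-1/2}.\tag{10}$$
Moreover, $D\to\infty$.

*The class.* Let $\mathcal P_n$ consist of the laws with $\beta^*=\beta^0+y$, where $y$ is a vertex of $\mathcal C$. Since $\Sigma y=y$, adding $y$ changes the pseudo-true value on $A=\mathcal A_k$ by $\Sigma_{AA}^{-1}y_A$. The set $A$ meets at most one leaf block, so this change has $\Sigma$-norm at most $2h\sqrt\ell\le\delta_n$. Hence, with $\tilde T=\hat T+\delta_n$,
$$\Big|\,\|\beta^*-\hat Bw\|_\Sigma-\|\Delta^0(w)+y\|_\Sigma\Big|\le\tilde T\quad\text{for all }w.\tag{11}$$
Parts 4 and 5 of Proposition 2 give $\min_w\|\Delta^0(w)+y\|_\Sigma=r_0$. Thus $|\sqrt{2\xi_n}-r_0|\le\delta_n=o(r_0)$, and $\xi_n\asymp\xi$.

*Testing.* We use the Varshamov–Gilbert bound and Fano's inequality (Tsybakov, 2009, Chapter 2). The first supplies at least $2^{D/8}$ vertices whose pairwise Hamming distances are at least $D/8$. Their squared Euclidean distances are at least $Dh^2/2$. The Kullback–Leibler divergence between any two of the sample laws is at most $2nDh^2\le D/80000$. By Fano's inequality, any test among them has maximal error probability at least
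$$1-\frac{D/80000+\log2}{(D/8)\log2}\ge0.9$$
for large $D$.

Apply this to the vertex of the packing nearest to the estimator $-\Pi_{\mathcal U}\Delta^0(\bar w)$. For some vertex $y$, we then have $\|\Pi_{\mathcal U}\Delta^0(\bar w)+y\|_2^2\ge Dh^2/8$ with probability at least $0.9$. On this event, (11) and Proposition 2(5) give
$$\Big(\frac{\mathcal E(\bar w)}{\mathcal E_{\min}}\Big)^{1/2}\ge\frac{\sqrt{1+\chi}-\tilde T/r_0}{1+\tilde T/r_0},\qquad\chi=\frac{Dh^2}{8r_0^2}.\tag{12}$$

By (10), $\chi\asymp\delta_n\xi^{-3/4}$, $T_n/r_0=O(n^{-3\alpha/2})$ and $T_n/(r_0\chi)=O(n^{-\alpha/4})$. So $\tilde T/r_0=o_p(1\wedge\chi)$, and the risk ratio is at least $1+\chi/2$ with probability at least $0.9-o(1)$. $\blacksquare$

### B.3 Proof of Theorem 3

Choose $L,t,d,\ell$ as in Section B.2 for $\xi=\gamma^4\delta_n^{4/3}$, where $\gamma$ is a small constant fixed below. This time take $N=\lceil\sqrt n\rceil$. The size bounds of Section B.2 still hold. Let $\beta^*=\beta^0$, add the correct model $\mathcal A_0=\operatorname{supp}(\beta^0)$, and repeat a wrong model to obtain $K$ models.

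Put $G=Dh/\sqrt n$. With constants independent of $\gamma$,
$$\rho\asymp\gamma\delta_n^{1/3},\qquad G\asymp\rho\delta_n,\qquad r_0^2\le C\gamma^3G .$$
For fixed $\gamma$ we also have $Dh^2+T_n^2=o(G)$.

*Selection.* Every wrong model has $\|\Delta_k\|_\Sigma\ge\rho/\sqrt2\gg T_n$. By Lemma 1, $\min_{k\ne0}Q(e^{(k)})\ge\rho^2/4$ with probability tending to one, whereas $Q(e^{(0)})=O_p(T_n^2)$. Since $\mathcal E(e^{(0)})\le\hat T^2/2$, part 1 follows.

*An average that fits the noise.* Given the errors, the variables $Z^\top\varphi_i$ are i.i.d. centered normal with variance $n^{-2}\sum_i\varepsilon_i^2$. Hence
$$\sum_{i=1}^D|Z^\top\varphi_i|=\{\sqrt{2/\pi}+o_p(1)\}\,D/\sqrt n .$$
Proposition 2(4) gives a data-dependent weight $w'$, supported on the wrong models, with
$$\Delta(w')=g-h\sum_i\operatorname{sign}(Z^\top\varphi_i)\,\varphi_i .$$
We have $r(w')^2=r_0^2+Dh^2$ and $Z^\top g=O_p(r_0/\sqrt n)=o_p(G)$. Put $w_M=e^{(0)}+M(w'-e^{(0)})$, so that $\Delta(w_M)=M\Delta(w')$. Since $2\sqrt{2/\pi}>1$, Lemma 1 gives
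$$Q(w_M)\le M^2r_0^2-MG+o_p(G)\tag{13}$$
for $M\in[0,1]$. The remainder $Q(w_M)-r(w_M)^2-2Z^\top\Delta(w_M)$ is a quadratic polynomial in $M$, and it is $o_p(G)$ at $M=0,\frac12,1$. So (13) holds for every fixed $M\ge0$.

*Zero weight.* Models of level at most one have bias at most $C\rho$. Those of higher level have bias at least $b_1\ge\rho\sqrt d$. By (1),
$$a(w)\le C\rho+\frac{F\,r(w)}{\rho\sqrt d}\qquad\text{on the simplex}.$$
Insert this into Lemma 1 and minimize over $r(w)$. With probability tending to one,
$$\min_{w\in\mathcal W^K}Q(w)\ge-C\zeta\rho-O_p\Big(\frac{\delta_n^2}{\rho^2d}+T_n^2\Big)\ge-C_2G .$$
Here $C_2$ does not depend on $\gamma$, because $d\to\infty$ makes the $O_p$ term $o_p(G)$.

Take $M=C_2+2$, and fix $\gamma$ so small that $M^2r_0^2\le G/2$. By (13), $Q(w_M)<\min_{\mathcal W^K}Q$ with probability tending to one. The entries of $w_M$ sum to one, and only its entry for model $0$ is negative. If a minimizer had $\hat w_0>0$, a short step from $\hat w$ towards $w_M$ would stay in the simplex and, by convexity, decrease $Q$. Thus $\hat w_0=0$.

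*Risk.* We have $r_0^2\le G/8$, so (13) with $M=1$ gives $Q(\hat w)\le-G/2$ with probability tending to one. Lemma 1 and (1) give $Q(\hat w)\ge-2\zeta\sqrt{Fr(\hat w)}-O_p(T_n^2)$. Therefore, with probability tending to one,
$$r(\hat w)\ge cG^2/\delta_n^2 .\tag{14}$$
The right side has order $\delta_n^{2/3}\gg T_n$. Since $\sqrt{2\mathcal E(\hat w)}\ge r(\hat w)-\hat T$, the risk bound follows. $\blacksquare$

### B.4 Proof of Theorem 4

Insert part 2 or part 3 of Proposition 1 into (9). This gives $\hat r^2-r_*^2\le O_p(1)(\bar T_n\hat r+T_n^2)$, so $\hat r=O_p(r_*+\bar T_n)$. Substitute this back and apply (8). $\blacksquare$

### B.5 Proof of Theorem 5

Let $d$ be the largest power of two not exceeding $\min(s_n/\log n,\log n)$, so that $d\to\infty$. Put
$$\ell=1,\qquad t=\Big\lceil\frac{\log n}{\log(d/2)}\Big\rceil,\qquad\Lambda=(8/\theta^2)^t .$$
Then $t\to\infty$ and $t=o(\log n)$. Hence $\Lambda\to\infty$ and $\Lambda=n^{o(1)}$.

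Let $L$ be the least integer for which $\rho\le n^{-1/6}\Lambda^{-2}$. For large $n$ we have $L\le t$, $\rho=n^{-1/6-o(1)}$ and $\eta^L\le\Lambda\rho\le1/16$. Proposition 2 gives
$$r_0=n^{-1/3+o(1)},\qquad r_0^2\le\Lambda^{-4}\rho/\sqrt n .$$
For $N\le\lceil\sqrt n\rceil$, the models have size at most $(2t+1)d\le\min(s_n,\log^2n)$. Also $p,K\le n$ and $T_n=n^{-1/2+o(1)}=o(r_0)$.

*Part 1.* Take $N=\lceil\rho\sqrt n\rceil$ and the class of Section B.2. The derivation of (12) applies, since $h\le1/(400\sqrt n)$ and $D\to\infty$. Here $Dh^2\ge\rho/(800\Lambda\sqrt n)$, so $\chi\to\infty$. Moreover $\tilde T/r_0=o_p(1)$ and $\xi_n=\{1+o(1)\}r_0^2/2$. This proves part 1.

*Part 2.* Take $N=\lceil\sqrt n\rceil$, set $\beta^*=\beta^0$, and add the correct model. The derivation of (14) used only $D,K\to\infty$, $r_0^2\le G/8$ and $Dh^2+T_n^2=o(G)$. These hold because
$$G=\frac{\rho(\theta/2)^t}{20\sqrt n}\ge\frac{\rho}{20\Lambda\sqrt n}=n^{-2/3-o(1)},\qquad Dh^2\le\rho G .$$
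Hence $r(\hat w)\ge n^{-1/3-o(1)}$ with probability tending to one. Since $\hat T=O_p(n^{-1/2+o(1)})$, part 2 follows. $\blacksquare$

## C A Useful Lemma

Put
$$\varepsilon_i=Y_i-X_i^\top\beta^*,\qquad Z=\frac1n\sum_i\varepsilon_iX_i,\qquad Q(w)=\frac2nCV(w)-\frac1n\sum_i\varepsilon_i^2 .$$
Let $\mathbb P_m$ denote the average over fold $m$, and write $\epsilon_k^m=\beta^*_{(k)}-\hat\beta^{[-m]}_{(k)}$. Let $\mathcal V_m$ consist of the nonzero vectors among
$$\Delta_k,\qquad\epsilon_k^m,\qquad\Delta_k+\epsilon^m_k,\qquad\hat\beta^{[-m]}_{(k)}-\hat\beta^{[-m]}_{(k')},$$
each normalized to unit $\Sigma$-norm. Define
$$\zeta=\max_m\max_{u,v\in\mathcal V_m}\Big\{\big|\mathbb P_m\,\varepsilon X^\top u\big|\vee\big|\mathbb P_m(X^\top u)(X^\top v)-\langle u,v\rangle_\Sigma\big|\Big\}.$$

**Lemma 1.** *Under Assumptions 1 and 2, $\zeta=O_p(\delta_n)$. If $K\to\infty$, then $P(\zeta>C\delta_n)\to0$, where $C$ depends only on $J$ and the constants in Assumption 1. Moreover, there is a random variable $U=O_p(1)$ such that, for all $w\in\mathcal W^K$,*
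$$|Z^\top\Delta(w)|\le\zeta\,a(w),\qquad\big|Q(w)-r(w)^2-2Z^\top\Delta(w)\big|\le U\{T_n\,r(w)+T_n^2\}.$$

*Proof.* The set $\mathcal V_m$ is independent of fold $m$, and $\mathbb E\,\varepsilon_1X_1=0$. Given the other folds, each quantity in the definition of $\zeta$ is an average of i.i.d. centered variables with bounded sub-exponential norm. Bernstein's inequality (Vershynin, 2018, Section 2.8) bounds its tail at $x\in(0,1]$ by $2\exp(-cnx^2)$. A union bound over $O(K^4)$ quantities proves the claims about $\zeta$.

The bound on $Z^\top\Delta(w)$ follows from the triangle inequality. Next, with $\epsilon^m(w)=\sum_kw_k\epsilon^m_k$,
$$Q(w)=\frac1J\sum_m\Big[2\,\mathbb P_m\,\varepsilon X^\top\{\Delta(w)+\epsilon^m(w)\}+\mathbb P_m\big(X^\top\{\Delta(w)+\epsilon^m(w)\}\big)^2\Big].$$
Expand the square as a double sum over the models. This gives
$$\big|Q(w)-r(w)^2-2Z^\top\Delta(w)\big|\le2\zeta\hat T+\zeta\{a(w)+\hat T\}^2+2r(w)\hat T+\hat T^2 .$$
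Since $a(w)^2\le Fr(w)$ and $\delta_n\le T_n\to0$, the result follows. $\blacksquare$
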